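# RESTRICTIONS ON THE WIENER-HOPF FACTORS OF M-MATRICES AND THEIR SHARPNESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Wiener-Hopf factorization of a nonsingular or irreducible singular M-matrix of order $N$ is determined by the minimal nonnegative solutions $S_1,S_2$ of two Riccati equations. It is known that $\rho(S_1S_2)\le 1$. We study how far this can be improved. We show that every eigenvalue of $S_1S_2$ satisfies $1-|\lambda|\ge \sin(\pi/N)\,|1-\lambda|$. The constant is best possible for $N=4$, and a single directed cycle shows that it is best possible up to a factor $2\pi+o(1)$ as $N\to\infty$. When the order is unrestricted, the possible eigenvalues are exactly the number $1$ and the points of the open unit disc, and every pair of real contractions occurs approximately as a direct summand of some pair $(S_1,S_2)$.

**Key words.** nonsymmetric algebraic Riccati equations, M-matrices, Wiener-Hopf factorization, numerical range, eigenvalue regions

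**AMS subject classifications.** 15A24, 15A60, 15B51, 60J27

## 1. Introduction

Let

$$K=\begin{pmatrix}D&-C\\-B&A\end{pmatrix},\qquad D\in\mathbb R^{n\times n},\quad A\in\mathbb R^{m\times m},\quad N=m+n. \tag{1.1}$$

We call $K$ *admissible* if it is a nonsingular M-matrix or an irreducible singular M-matrix. Guo [6] proved that, for such $K$, the equations

$$XCX-XD-AX+B=0,\qquad YBY-YA-DY+C=0 \tag{1.2}$$

have minimal nonnegative solutions $S_1$ and $S_2$. With $G_1=D-CS_1$ and $G_2=A-BS_2$, they give the Wiener-Hopf factorization

$$JK(I+W)=(I+W)\begin{pmatrix}G_1&0\\0&-G_2\end{pmatrix},\qquad J=\begin{pmatrix}I&0\\0&-I\end{pmatrix},\quad W=\begin{pmatrix}0&S_2\\S_1&0\end{pmatrix}. \tag{1.3}$$

When $-K$ generates a Markov chain, this factorization goes back to Barlow, Rogers, and Williams [2]. In the associated fluid model [15], $S_1S_2$ is the transition matrix of the chain observed at successive upcrossings of a fixed level.

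In this paper we ask which pairs $(S_1,S_2)$ can occur. It is shown in [6] that $Wv\le v$ for a positive vector $v$, so the spectral radius satisfies $\rho(S_1S_2)\le1$. Theorems 4.2 and 4.8 of [6] give conditions for $I+W$, or equivalently $I-S_1S_2$, to be nonsingular. These results were extended in [7, 8, 13], but they concern only the Perron root of $S_1S_2$. If $K$ is symmetric, then $S_2=S_1^T$ and all eigenvalues of $S_1S_2$ lie in $[0,1]$ (see [12, 15] for symmetrizable chains). For general $K$, we know of no earlier restriction on the other eigenvalues, apart from those valid for all nonnegative matrices [4, 10]. Those allow the eigenvalue $-1$ as soon as $m,n\ge2$.

There is in fact a further restriction. Let $\Lambda_N$ be the set of eigenvalues of $S_1S_2$, taken over all admissible $K$ of order $N$ and all partitionings (1.1). Let

$$s_N=\inf\left\{\frac{1-|\lambda|}{|1-\lambda|}:\ \lambda\in\Lambda_N,\ \lambda\ne1\right\}.$$

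We will prove that

$$\sin\frac{\pi}{N}\le s_N\le\frac{2\pi^2}{N}+O(N^{-3/2}),\qquad \Lambda_4=[\,2\sqrt2-3,\ 1\,],\qquad \bigcup_N\Lambda_N=\{|\lambda|<1\}\cup\{1\}. \tag{1.4}$$

The lower bound comes from a matrix inequality linking $S_1$ and $S_2$, proved in Section 2. The other assertions use one class of examples, suggested by Example 6.2 of [6]. It is introduced in Section 3 and applied in Sections 4 and 5.

Inequalities between matrices are elementwise. The norm $\|\cdot\|$ is the 2-norm, $\|\cdot\|_F$ is the Frobenius norm, $e$ is the vector of ones, and $e_j$ is the $j$th unit vector. We need the following facts from Theorems 2.4, 3.1, 4.1, 4.2, and 4.8 of [6] and their proofs.

**THEOREM 1.1.** *Let $K$ be admissible.*

1. *The map $X\mapsto AX+XD$ is invertible, and its inverse preserves nonnegativity.*
2. *If $K$ is nonsingular, then $I+W$ is nonsingular and the eigenvalues of $G_1$ and $G_2$ have positive real parts.*
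3. *$S_1$ and $S_2$ do not increase when diagonal elements of $K$ increase.*
4. *Suppose that $B,C>0$, $Ke=0$, and $(u_1^T\ u_2^T)K=0$ with $u_1,u_2>0$. If $u_1^Te>u_2^Te$, then $S_1e=e$.*

*Remark 1.1.* By part 3, the minimal solutions for $K+\epsilon I$ increase, as $\epsilon\downarrow0$, to nonnegative solutions of (1.2) bounded by $S_1$ and $S_2$. By minimality, the limits are $S_1$ and $S_2$.

## 2. An inequality linking the two minimal solutions

For $0\le\alpha<\pi/2$, let $\Sigma_\alpha=\{re^{i\theta}:r\ge0,\ |\theta|\le\alpha\}$. A square matrix $Q$ is *$\alpha$-sectorial* if $x^*Qx\in\Sigma_\alpha$ for all complex vectors $x$. Let $\ell=\ell(K)$ be the least integer $\ge2$ that bounds the lengths of the simple cycles in the directed graph of $K$. Thus $\ell\le N$.

The first lemma is essentially known. The versions for eigenvalues are due to Dmitriev and Dynkin [4] and Kellogg and Stephens [11], and a refinement for quadratic forms is in [14]. We include a proof.

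**LEMMA 2.1.** *Let $K$ be admissible and $\pi/2-\pi/\ell<\alpha<\pi/2$. Then $\Delta K\Delta^{-1}$ is $\alpha$-sectorial for some diagonal matrix $\Delta$ with positive diagonal. If $K$ is irreducible, we may take $\alpha=\pi/2-\pi/\ell$, and we may take $\Delta=I$ if in addition $Ke=K^Te=0$.*

*Proof.* Put $\alpha_0=\pi/2-\pi/\ell$. If $K$ is irreducible, there are $u,v>0$ and $\kappa\ge0$ with $Kv=\kappa v$ and $K^Tu=\kappa u$. The matrix $Q=\operatorname{diag}(u)(K-\kappa I)\operatorname{diag}(v)$ has nonpositive off-diagonal elements and zero row and column sums. So the numbers $-q_{ij}$ $(i\ne j)$ form a circulation, which decomposes into simple cycles.

It follows that $Q$ is a nonnegative combination of matrices $I-P$, where $P$ permutes $k\le\ell$ indices cyclically and fixes the others. Each $I-P$ is normal, and its eigenvalues $1-e^{2\pi ij/k}$ lie in $\Sigma_{\alpha_0}$. Hence $Q$ is $\alpha_0$-sectorial. With $\Delta=\operatorname{diag}(\sqrt{u_i/v_i})$, the matrix $\Delta(K-\kappa I)\Delta^{-1}$ is congruent to $Q$. This proves the assertions for irreducible $K$.

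If $K$ is reducible, it is nonsingular. Scale each irreducible diagonal block of its block triangular form as above. The numerical range of the block diagonal part is then a compact subset of $\kappa_0+\Sigma_{\alpha_0}$ for some $\kappa_0>0$, so it lies in the interior of $\Sigma_\alpha$. A further scaling, constant on each block, makes the off-diagonal blocks as small as we wish. □

The scaling replaces $W$ by $\Delta W\Delta^{-1}$, so it does not change the eigenvalues of $S_1S_2$.

**THEOREM 2.2.** *Let $K$ be admissible and $\alpha$-sectorial. Then $\|S_1\|\le1$, $\|S_2\|\le1$, and the matrix*

$$\begin{pmatrix}(I-S_1^TS_1)\sin\alpha&(S_2-S_1^T)\cos\alpha\\(S_2^T-S_1)\cos\alpha&(I-S_2^TS_2)\sin\alpha\end{pmatrix} \tag{2.1}$$

*is positive semidefinite. Moreover, $(I-W)^T(I+W)$ is $\alpha$-sectorial.*

*Proof.* By Remark 1.1, we may assume that $K$ is nonsingular. For $x_1\in\mathbb R^n$ and $x_2\in\mathbb R^m$, put

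$$f(t)=\begin{pmatrix}I\\S_1\end{pmatrix}e^{-tG_1}x_1,\qquad g(t)=\begin{pmatrix}S_2\\I\end{pmatrix}e^{-tG_2}x_2 .$$

Both functions decay exponentially as $t\to\infty$. By (1.3), $Jf'=-Kf$ and $Jg'=Kg$. Therefore

$$(f^TJf)'=-2f^TKf,\qquad (g^TJg)'=2g^TKg,\qquad (f^TJg)'=f^TKg-g^TKf .$$

Integrating these identities gives

$$2\int_0^\infty(f-ig)^*K(f-ig)\,dt=p+q+2ir,$$

where

$$p=x_1^T(I-S_1^TS_1)x_1,\quad q=x_2^T(I-S_2^TS_2)x_2,\quad r=x_1^T(S_2-S_1^T)x_2 .$$

The integrand lies in the closed convex cone $\Sigma_\alpha$. Thus

$$p+q\ge0,\qquad 2|r|\cos\alpha\le(p+q)\sin\alpha . \tag{2.2}$$

This proves the norm bounds and the assertion about (2.1).

For a complex vector $x$ with blocks $x_1,x_2$, we have

$$x^*(I-W)^T(I+W)x=x^*(I-W^TW)x+2i\operatorname{Im}\big(x_1^*(S_2-S_1^T)x_2\big).$$

The real part is nonnegative. Evaluating the quadratic form of (2.1) at the vectors with blocks $x_1,\pm ix_2$ shows that this number lies in $\Sigma_\alpha$. □

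*Remark 2.1.* The first two identities in the proof are the usual energy argument for contractive solutions of Riccati equations. There is also a connection with the work of Drury [5]. If $K+K^T$ is positive definite, then $(I+W)(I-W)^{-1}$ is the geometric mean of $K^{-1}$ and $JKJ$, and the last assertion can be deduced from his result that this mean preserves sectors.

**THEOREM 2.3.** *Let $K$ be admissible and let $\lambda$ be an eigenvalue of $S_1S_2$. If $K$ is $\alpha$-sectorial, then*

$$1-|\lambda|\ge\cos\alpha\,|1-\lambda|. \tag{2.3}$$

*In all cases,*

$$1-|\lambda|\ge\sin(\pi/\ell)\,|1-\lambda|\ge\sin(\pi/N)\,|1-\lambda|. \tag{2.4}$$

*Proof.* Since $W^2=\operatorname{diag}(S_2S_1,S_1S_2)$, we have $\lambda=\mu^2$ for an eigenvalue $\mu$ of $W$. Applying Theorem 2.2 to an eigenvector gives $(1-\bar\mu)(1+\mu)\in\Sigma_\alpha$. This number has real part $1-|\lambda|$ and modulus $|1-\lambda|$, so (2.3) holds. For (2.4), use Lemma 2.1 and let $\alpha\downarrow\pi/2-\pi/\ell$. □

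In particular, $1$ is the only possible eigenvalue on the unit circle. Theorem 2.2 also gives bounds in norm.

**COROLLARY 2.4.** *If $K$ is admissible and $\alpha$-sectorial, then*

$$\|S_2-S_1^T\|\le2\tan\frac\alpha2,\qquad \|(S_1S_2)^k-(S_1S_2)^{k+1}\|\le\frac1{k\cos\alpha}\quad(k\ge1).$$

*Proof.* Let $2t=\|S_2-S_1^T\|$, and choose unit vectors $x_1,x_2$ with $r=2t$. Then

$$p+q\le2-(x_2^TS_1x_1)^2-(x_1^TS_2x_2)^2\le2-2t^2.$$

By (2.2), $2t\cos\alpha\le(1-t^2)\sin\alpha$, that is, $t\le\tan(\alpha/2)$.

For the second bound we may assume that $K$ is nonsingular. Then $I-W=J(I+W)J$ is nonsingular, and $Z=(I+W)(I-W)^{-1}$ is $\alpha$-sectorial by Theorem 2.2. We have $W=\mu(Z)$, where $\mu(z)=(z-1)/(z+1)$. On $\Sigma_\alpha$ we have $\cos\alpha\,|1-\mu^2|\le1-|\mu|^2$, and hence

$$|\mu^{2k}(1-\mu^2)|\le\frac{\max_{0\le s\le1}s^k(1-s)}{\cos\alpha}\le\frac{\exp(-1)}{k\cos\alpha}.$$

By [3], the norm of a rational function of $Z$ with no poles in the numerical range is at most $1+\sqrt2$ times its maximum modulus there. Since $(1+\sqrt2)\exp(-1)<1$, the bound follows. □

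These restrictions concern the pair and not its members separately.

**PROPOSITION 2.5.** *Every positive stochastic $m\times n$ matrix equals $S_1$ for some admissible $K$ with $Ke=0$, and likewise for $S_2$. However, if $m,n\ge2$, some pairs of positive stochastic matrices are not equal to $(S_1,S_2)$ for any admissible $K$.*

*Proof.* Let $S$ be positive and stochastic. Take $D=I$, $C=ee^T/m$, $A=aI$, and $B=(a+1)S-SCS$, with $a>1$ so large that $B>0$. Then $Ke=0$, and $S$ solves the first equation in (1.2). The left null vector of $K$ satisfies $u_1^T=u_2^TB$, so $u_1^Te=au_2^Te$. By Theorem 1.1, $S_1$ is stochastic. Since $S_1\le S$, we get $S_1=S$. Interchanging the blocks gives the assertion for $S_2$.

If $m,n\ge2$, choose two stochastic matrices whose leading $2\times2$ blocks are the two different permutation matrices. Their product has the eigenvalue $-1$. So (2.4) excludes all pairs sufficiently close to this one. □

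## 3. A class of doubly stochastic examples

To approach equality in (2.4), the fluid level should rise and fall by nearly constant amounts. We therefore use long strings of states with equal rates, which have the least variable passage times [1].

Fix an integer $h\ge1$. Let $L$ be the $h\times h$ bidiagonal matrix with $1$ on the diagonal and $-1$ on the superdiagonal, and let $E=e_he_1^T$. Let $P_1,P_2$ be $p\times p$ doubly stochastic matrices such that $P_1P_2$ is irreducible. We define $K_h(P_1,P_2)$ by (1.1) with

$$A=D=L\otimes I,\qquad B=E\otimes P_1,\qquad C=E\otimes P_2 . \tag{3.1}$$

Then $I-K_h(P_1,P_2)$ is irreducible and doubly stochastic. So $K_h(P_1,P_2)$ is admissible, of order $2hp$.

Define nonnegative $h\times h$ matrices $X_k$ and a power series $X(z)$ by

$$LX_0+X_0L=E,\qquad LX_k+X_kL=\sum_{i+j=k-1}X_iEX_j\quad(k\ge1),\qquad X(z)=\sum_{k\ge0}z^kX_k .$$

**LEMMA 3.1.** *For $|z|\le1$, the series converges absolutely, $\|X(z)\|\le1$, and*

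$$zX(z)EX(z)-X(z)L-LX(z)+E=0. \tag{3.2}$$

*The minimal solutions for $K_h(P_1,P_2)$ are*

$$S_1=\sum_{k\ge0}X_k\otimes(P_1P_2)^kP_1,\qquad S_2=\sum_{k\ge0}X_k\otimes(P_2P_1)^kP_2 . \tag{3.3}$$

*If $z$ is an eigenvalue of $P_1P_2$, then every eigenvalue of $zX(z)^2$ is an eigenvalue of $S_1S_2$.*

*Proof.* The terms $U_k$ of the first series in (3.3) satisfy $AU_0+U_0D=B$ and $AU_k+U_kD=\sum_{i+j=k-1}U_iCU_j$. By Theorem 1.1 and induction, all partial sums are bounded by $S_1$. The sum is therefore a nonnegative solution bounded by $S_1$, so it equals $S_1$. The same argument applies to $S_2$.

Taking $p=1$ shows that $X(1)$ is the matrix $S_1$ for $K_h(1,1)$. By Lemma 2.1 and Theorem 2.2, $\|X(1)\|\le1$. Since $|X(z)|\le X(1)$ elementwise, $\|X(z)\|\le1$. Equation (3.2) follows from the recursion. Finally,

$$S_1S_2=\sum_{i,j}X_iX_j\otimes(P_1P_2)^{i+j+1}.$$

So $P_1P_2w=zw$ implies $S_1S_2(x\otimes w)=(zX(z)^2x)\otimes w$ for every $x$. □

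The matrices $X(z)$ are not normal in general, so an approximate eigenvector does not by itself locate an eigenvalue. For $z\le0$, however, (3.2) can be turned into a symmetric Riccati equation of the type found in linear quadratic control. Let $R$ be the $h\times h$ reversal matrix, so that $RLR=L^T$ and $Re_1=e_h$.

**LEMMA 3.2.** *For $0\le t\le1$, the matrix $Y(t)=X(-t)R$ is symmetric positive definite. Consequently, $X(-t)$ has real eigenvalues.*

*Proof.* The matrices $Y_k=X_kR$ satisfy

$$LY_0+Y_0L^T=e_he_h^T,\qquad LY_k+Y_kL^T=\sum_{i+j=k-1}Y_ie_1e_1^TY_j.$$

They are symmetric by induction, so $Y=Y(t)$ is symmetric. By (3.2),

$$tYe_1e_1^TY+YL^T+LY=e_he_h^T. \tag{3.4}$$

If $Yx=0$, then (3.4) gives first $e_h^Tx=0$ and then $YL^Tx=0$. So the null space of $Y$ is invariant under $L^T$ and orthogonal to $e_h$. But every nonzero invariant subspace of $L^T$ contains $e_h$. Hence $Y(t)$ is nonsingular for all $t\in[0,1]$.

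Since $Y(0)=\int_0^\infty e^{-sL}e_he_h^Te^{-sL^T}ds$ is positive semidefinite, continuity shows that $Y(t)$ is positive definite. Finally, $X(-t)=YR$ is similar to the symmetric matrix $Y^{1/2}RY^{1/2}$. □

The moduli of the eigenvalues of $X(-1)$ are the characteristic values, in the sense of [9], of the transfer function $(1+s)^{-h}$. The next proof estimates the largest one by completing a square, as is usual in control theory.

We let $\tau$ be a random variable with the gamma density

$$\gamma(s)=e_1^Te^{-sL}e_h=\frac{s^{h-1}e^{-s}}{(h-1)!},\qquad s\ge0.$$

Its mean and variance both equal $h$. For $\theta\ge0$ we have $\mathbb Ee^{-\theta\tau}=(1+\theta)^{-h}\le e^{-h\theta+h\theta^2/2}$, and therefore

$$\mathbb P(h-\tau>x)\le e^{-x^2/(2h)},\qquad x\ge0. \tag{3.5}$$

**LEMMA 3.3.** *For $0\le t\le1$, we have $\rho(X(-t))\ge1-\pi^2/(2h)-25h^{-3/2}$.*

*Proof.* We may assume $h\ge5$, since the right side is negative otherwise. Let $\phi(s)=\sin(\pi s/h)$ on $[0,h]$, and $\phi=0$ elsewhere on $\mathbb R$. Then $\int\phi^2=h/2$ and $\int\phi'^2=\pi^2/(2h)$. Put

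$$a(s)=\int_0^\infty\phi(s+y)e^{-yL}e_h\,dy,\qquad a_0=a(0).$$

Then $a'=La-\phi e_h$, $a(h)=0$, and $e_1^Ta(s)=\mathbb E\phi(s+\tau)$. Let $Z=Y(t)^{-1}$. The Rayleigh quotient of $Y^{1/2}RY^{1/2}$ at $Y^{-1/2}a_0$ gives

$$\rho(X(-t))\ge\frac{a_0^TRa_0}{a_0^TZa_0}. \tag{3.6}$$

We first bound the numerator. Since $\phi(y)=\phi(h-y)$,

$$a_0^TRa_0=\iint\phi(s)\phi(y)\gamma(s+y)\,ds\,dy=\mathbb E\int\phi(s)\phi(s+h-\tau)\,ds .$$

For every real $x$,

$$\int\phi(s)\phi(s+x)\,ds=\frac h2-\frac12\int\big(\phi(s+x)-\phi(s)\big)^2ds\ge\frac h2-\frac{x^2}2\int\phi'^2 .$$

Hence $a_0^TRa_0\ge\frac h2\big(1-\frac{\pi^2}{2h}\big)$.

For the denominator, (3.4) gives $L^TZ+ZL=Ze_he_h^TZ-te_1e_1^T$. Thus

$$-(a^TZa)'=t(e_1^Ta)^2-(e_h^TZa)^2+2\phi\,e_h^TZa\le(e_1^Ta)^2+\phi^2 .$$

We have $0\le\phi(y)\le(\pi/h)\max(h-y,0)$. By Jensen's inequality and (3.5),

$$\int_0^h(e_1^Ta)^2ds\le\frac{\pi^2}{3h^2}\,\mathbb E\max(h-\tau,0)^3\le\frac{\pi^2}{h^2}\int_0^\infty x^2e^{-x^2/(2h)}dx=\pi^2\sqrt{\frac{\pi}{2h}}\le\frac{25}{2\sqrt h}.$$

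Integrating over $[0,h]$, we get $a_0^TZa_0\le\frac h2(1+25h^{-3/2})$. The result now follows from (3.6). □

The last lemma will be used to show that $X(z)$ has few large eigenvalues.

**LEMMA 3.4.** *For $|z|\le1$, we have $\|X(z)\|_F^2\le4\sqrt h$.*

*Proof.* It suffices to treat $z=1$. The eigenvalues of $Y_0=X_0R$ lie in $(0,1]$. The integral formula for $Y_0=Y(0)$ gives

$$\|X_0\|_F^2\le\operatorname{tr}Y_0=\sum_{j=0}^{h-1}\binom{2j}{j}2^{-2j-1}\le\frac12\sum_{j=1}^hj^{-1/2}\le\sqrt h .$$

If $\tau'$ is an independent copy of $\tau$, the same formula gives

$$e^TX_0e=\int_0^\infty\mathbb P(\tau>s)^2ds=\mathbb E\min(\tau,\tau')=h-\tfrac12\mathbb E|\tau-\tau'|\ge h-\sqrt h .$$

Since $\|X(1)\|\le1$, we have $e^TX(1)e\le h$. So the elements of $X(1)-X_0$ lie in $[0,1]$ and have sum at most $\sqrt h$. Hence $\|X(1)-X_0\|_F^2\le\sqrt h$, and the triangle inequality completes the proof. □

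## 4. Sharpness for matrices of a given order

We begin with the smallest order for which a negative eigenvalue is possible.

**THEOREM 4.1.** *We have $\Lambda_4=[2\sqrt2-3,1]$ and $s_4=\sin(\pi/4)$. For each $\alpha\in[0,\pi/4]$, equality holds in (2.3) for some admissible $\alpha$-sectorial $K$ of order $4$ and some $\lambda\ne1$.*

*Proof.* If $N=4$, one of $S_1S_2$ and $S_2S_1$ is a nonnegative matrix of order at most $2$. So all the eigenvalues are real, and (2.4) gives $\Lambda_4\subset[2\sqrt2-3,1]$.

Take $h=1$, so that $X(z)=1/(1+\sqrt{1-z})$. Let

$$\Phi(b)=\frac12\begin{pmatrix}1+b&1-b\\1-b&1+b\end{pmatrix}.$$

For $-1\le z<1$, Lemma 3.1 applied to $K_1(\Phi(z),I)$ produces the eigenvalues $1$ and $z/(1+\sqrt{1-z})^2$. These fill the stated interval, and its left endpoint gives $s_4=\sin(\pi/4)$.

Now let $b=\tan\alpha\in[0,1]$. The matrix $K_1(\Phi(b),\Phi(-b))$ is orthogonally similar to

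$$\begin{pmatrix}1&-1\\-1&1\end{pmatrix}\oplus\begin{pmatrix}1&b\\-b&1\end{pmatrix},$$

so it is $\alpha$-sectorial. Taking $z=-b^2$ gives $\lambda=-\tan^2(\alpha/2)$, for which $(1-|\lambda|)/|1-\lambda|=\cos\alpha$. □

For general $N$, (2.4) shows that every real element of $\Lambda_N$ is at least $-1+2\pi/N-O(N^{-2})$. A single cycle shows that the distance from $-1$ has the correct order.

**THEOREM 4.2.** *Let $N=4h$ and $K=K_h(\Phi(-1),I)$, so that $I-K$ is the permutation matrix of a cycle of length $N$. Then $S_1S_2$ has a negative eigenvalue*

$$\lambda\le-1+\frac{4\pi^2}{N}+\frac{400}{N^{3/2}} .$$

*Moreover, as $N\to\infty$ through all integers,*

$$\sin\frac\pi N\le s_N\le\frac{2\pi^2}N+O(N^{-3/2}).$$

*Proof.* Let $\xi=\rho(X(-1))$. By Lemmas 3.1 and 3.2, $\xi>0$ and $\lambda=-\xi^2$ is an eigenvalue of $S_1S_2$. By Lemma 3.3,

$$1+\lambda\le2(1-\xi)\le\pi^2/h+50h^{-3/2}.$$

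This is the first assertion, and it gives the upper bound for $s_{4h}$.

For $4h<N<4h+4$, consider the nonsingular M-matrix $(K+\epsilon I)\oplus I$, with the new indices added to the block $A$. Its minimal solutions are those for $K+\epsilon I$, bordered by zeros. Letting $\epsilon\downarrow0$ gives $s_N\le(1-|\lambda|)/|1-\lambda|$, by Remark 1.1. The lower bound for $s_N$ is (2.4). □

*Remark 4.1.* The bounds for $s_N$ are asymptotic to $\pi/N$ and $2\pi^2/N$. We have not closed this gap, and we do not know $s_N$ exactly for any $N>4$.

## 5. Matrices of arbitrary order

We now determine all eigenvalues that can occur when there is no bound on the order. We use Vesentini's theorem [16]: if $\Psi(z)$ is an analytic matrix function, then $\log\rho(\Psi(z))$ is subharmonic. In particular, $\rho(\Psi(z))$ obeys the maximum principle.

**THEOREM 5.1.** *A complex number $\lambda$ is an eigenvalue of $S_1S_2$ for some admissible $K$ if and only if $|\lambda|<1$ or $\lambda=1$. In that case, $K$ can be chosen with $m=n$ and with $I-K$ irreducible and doubly stochastic.*

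*Proof.* Necessity follows from (2.4). The values $0$ and $1$ were obtained in the proof of Theorem 4.1, so let $0<|\lambda|<1$.

Any $z$ with $|z|<1$ is a convex combination, with positive weights, of the $p$th roots of unity for some $p$. It is therefore an eigenvalue of a positive doubly stochastic circulant $P_1$. By Lemma 3.1 with $P_2=I$, it suffices to find $h$ and $|z|<1$ such that $\lambda$ is an eigenvalue of $zX(z)^2$. Suppose that there are no such $h$ and $z$.

Fix $r,q\in(0,1)$ with $\beta=rq-|\lambda|>0$, and let $k=\lceil h^{3/4}\rceil$. The function

$$\Psi(z)=X(z)^{2k}\big(\lambda I-zX(z)^2\big)^{-1}$$

is analytic for $|z|<1$. Its eigenvalues are $\eta^k/(\lambda-z\eta)$, where $\eta$ runs through the eigenvalues $\eta_1,\dots,\eta_h$ of $X(z)^2$. We derive contradictory bounds for $\rho(\Psi)$ as $h\to\infty$. All constants below are independent of $h$.

*The upper bound.* We have $|\eta_j|\le1$. By Schur's inequality and Lemma 3.4, $\sum_j|\eta_j|\le4\sqrt h$. The function

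$$w(z)=\frac{4\sqrt h}{|\lambda|}-\log\big|\det\big(I-z\lambda^{-1}X(z)^2\big)\big|$$

is harmonic for $|z|<1$, and $w(0)=4\sqrt h/|\lambda|$. Since $\log|1-z\eta_j/\lambda|\le|\eta_j|/|\lambda|$, we have $w(z)\ge0$, and also $w(z)\ge-\log|1-z\eta_j/\lambda|$ for each $j$. Harnack's inequality now gives a constant $c$ such that

$$|\lambda-z\eta_j|\ge|\lambda|e^{-c\sqrt h},\qquad|z|\le r.$$

Let $|z|=r$. If $|\eta_j|\ge q$, then $|\lambda-z\eta_j|\ge\beta$. If $|\eta_j|<q$, the corresponding eigenvalue of $\Psi(z)$ has modulus at most $q^ke^{c\sqrt h}/|\lambda|$, which tends to zero. By the maximum principle, for large $h$,

$$\rho(\Psi(z))\le1/\beta,\qquad|z|\le r. \tag{5.1}$$

*The lower bound.* The disc $\Omega=\{|z-\lambda|\le\beta/2\}$ is contained in $\{|z|<r\}$. The function $\log\rho(X(z))$ is subharmonic and nonpositive. Integrating with respect to area, we get

$$\int_\Omega\log\rho(X(z))\ge\int_{|z|\le r}\log\rho(X(z))\ge\pi r^2\log\rho(X_0).$$

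By Lemma 3.3, the right side is $O(1/h)$. So there are $z_h\in\Omega$, a number $\xi$, and a unit vector $x$ such that

$$X(z_h)x=\xi x,\qquad|\xi|=1-O(1/h).$$

In particular, $|\xi|^{2k}\to1$.

We claim that $\xi^2\to1$. Put $\omega=\xi/|\xi|$. The function $1-\operatorname{Re}(\bar\omega\,x^*X(z)x)$ is nonnegative and harmonic in the unit disc, and it equals $1-|\xi|$ at $z_h$. By Harnack's inequality, its value at $0$ tends to zero. Since $\|X_0\|\le1$, it follows that $\|X_0x-\omega x\|\to0$.

Now $X_0=Y_0R$, where $Y_0$ is symmetric with eigenvalues in $(0,1]$. Since $(1-y)^2\le1-y^2$ on $[0,1]$,

$$\|Rx-X_0x\|^2\le1-\|X_0x\|^2\to0 .$$

Thus $\|Rx-\omega x\|\to0$. As $R$ is symmetric with eigenvalues $\pm1$, we get $\omega^2\to1$, which proves the claim.

Consequently,

$$\rho(\Psi(z_h))\ge\frac{|\xi|^{2k}}{|\lambda-z_h\xi^2|}\ge\frac{1-o(1)}{\beta/2+o(1)} .$$

This contradicts (5.1) for large $h$. □

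As $\alpha\to\pi/2$, all that remains of (2.1) is that $S_1$ and $S_2$ are contractions. Our last result shows that any two contractions are approximately a direct summand of some pair $(S_1,S_2)$.

**THEOREM 5.2.** *Let $\Gamma_1,\Gamma_2\in\mathbb R^{q\times q}$ satisfy $\|\Gamma_i\|\le1$, and let $\epsilon>0$. Then there are an admissible $K$ of the form (3.1) and a real matrix $V$ with $q$ orthonormal columns such that*

$$\|S_iV-V\Gamma_i\|<\epsilon,\qquad\|S_i^TV-V\Gamma_i^T\|<\epsilon,\qquad i=1,2.$$

*Proof.* We first construct $P_1$ and $P_2$ by discretizing the classical Gaussian (Mehler) kernel of a contraction. Let $\zeta$ be a standard normal vector in $\mathbb R^q$, and let $\delta>0$ be small. Using products of quantile intervals, partition $\mathbb R^q$ into $p$ cells of equal probability such that $\mathbb E\|\zeta-\bar\zeta\|^2\le\delta^2$. Here $\bar\zeta$ is the conditional mean of $\zeta$ given its cell. Let the rows of $V_0\in\mathbb R^{p\times q}$ be the cell means divided by $\sqrt p$. Then $\|V_0^TV_0-I\|\le\delta^2$.

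Let $\zeta_i=\Gamma_i^T\zeta+(I-\Gamma_i^T\Gamma_i)^{1/2}\zeta'$, where $\zeta'$ is an independent copy of $\zeta$. Then $\zeta_i$ is standard normal, $\mathbb E(\zeta_i\mid\zeta)=\Gamma_i^T\zeta$, and $\mathbb E(\zeta\mid\zeta_i)=\Gamma_i\zeta_i$. Let $(P_i)_{ab}$ be the probability that $\zeta_i$ is in cell $b$, given that $\zeta$ is in cell $a$. This matrix is doubly stochastic.

Row $a$ of $P_iV_0-V_0\Gamma_i$ is $p^{-1/2}$ times the mean of $(\bar\zeta_i-\zeta_i)^T$, given that $\zeta$ is in cell $a$. By Jensen's inequality, $\|P_iV_0-V_0\Gamma_i\|_F\le\delta$. Interchanging $\zeta$ and $\zeta_i$ gives $\|P_i^TV_0-V_0\Gamma_i^T\|_F\le\delta$.

Replace $P_i$ by the positive matrix $(1-\delta)P_i+\delta ee^T/p$, and replace $V_0$ by $V_0(V_0^TV_0)^{-1/2}$. If $\delta$ is small enough, then $V_0^TV_0=I$ and

$$\|P_iV_0-V_0\Gamma_i\|<\epsilon/2,\qquad\|P_i^TV_0-V_0\Gamma_i^T\|<\epsilon/2. \tag{5.2}$$

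Now let $K=K_h(P_1,P_2)$, and let $x\ge0$ be a unit Perron vector of $X_0$. By Lemma 3.3, $x^TX_0x\to1$ as $h\to\infty$. Since $\|X_0\|\le1$, both $\|X_0x-x\|$ and $\|X_0^Tx-x\|$ tend to zero. The vectors $X_0x$ and $y=(X(1)-X_0)x$ are nonnegative, so

$$\|y\|^2\le\|X(1)x\|^2-\|X_0x\|^2\le1-\|X_0x\|^2\to0 .$$

By (3.3), the $j$th block of $(S_i-X_0\otimes P_i)(x\otimes I)$ has norm at most $y_j$, because doubly stochastic matrices have norm $1$. Therefore $\|S_i(x\otimes I)-x\otimes P_i\|\to0$. The same argument gives $\|S_i^T(x\otimes I)-x\otimes P_i^T\|\to0$. By (5.2), the matrix $V=x\otimes V_0$ has the required properties for large $h$. □
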